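\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}

\newcommand{\symif}{\mathrel{:\!-}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\ghw}{\mathrm{ghw}}
\newcommand{\subw}{\mathrm{subw}}
\newcommand{\Cont}{\textsc{Cont}}
\newcommand{\Cert}{\textsc{Cert}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\OR}{\mathsf{or}}
\newcommand{\AND}{\mathsf{and}}
\newcommand{\Ayes}{A_{\mathrm{yes}}}
\newcommand{\Ano}{A_{\mathrm{no}}}
\newcommand{\Star}{\mathrm{Star}}

\begin{document}
\begin{frontmatter}

\title{On the Limits of Tractable Query Containment and Certain Answers with Closed Semi-Interval ACs}
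\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Containment of conjunctive queries with arithmetic comparisons is in NP when the containing query is an RSI1+ query: its comparisons are closed, and those involving nondistinguished variables are semi-interval, at most one of them right semi-interval. Afrati and Damigos conjectured that the problem is polynomial if this query is also acyclic. We prove the conjecture and determine how far it extends. a) Assuming FPT $\neq$ W[1], a recursively enumerable class of RSI1+ queries of bounded arity has polynomial containment and certain answers, in combined complexity, if and only if it has bounded treewidth modulo equivalence. b) Minimization cannot give this algorithm. There are RSI1+ queries of size $O(n^3)$, equivalent to acyclic ones, for which every equivalent query of treewidth $k$ that compares variables only with constants has at least $2^{\lfloor n/4k\rfloor}$ variables. c) With two left and two right closed semi-interval comparisons, evaluation is NP-complete even for queries that are each equivalent to one of two fixed acyclic queries. The last construction also shows that evaluating semantically acyclic conjunctive regular path queries is NP-complete.
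\end{abstract}

\end{frontmatter}

\section{Introduction}

Containment of conjunctive queries (CQs) is NP-complete \cite{CM77}. It becomes polynomial when the containing query is acyclic or has bounded treewidth \cite{CR00}, and it is enough that the containing query be \emph{equivalent} to a query of bounded treewidth \cite{DKV02}. Grohe \cite{Grohe07} showed that, for recursively enumerable classes of bounded arity, there are no other polynomial cases unless FPT = W[1].

With arithmetic comparisons (ACs), containment is $\Pi^p_2$-complete \cite{Klug88,vdM97}. Afrati and Damigos \cite{AD20,AD25} place it in NP when the containing query is an RSI1+ query. Such a query may have many closed left semi-interval ACs (LSIs) on its nondistinguished variables, but only one closed right semi-interval AC (RSI). They also compute the certain answers of a fixed RSI1+ query in polynomial time. In \cite[Section 8]{AD20} they conjecture that many polynomial classes of CQs stay polynomial when these ACs are added, and they name the acyclic queries as an example.

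We find exactly where this holds. The difficulty is that two RSI1+ queries can be equivalent without any single containment mapping to show it, so the core of a query no longer determines its width. We prove three results.

{\bf Tractable classes.} Containment and certain answers are polynomial for every class of RSI1+ queries of bounded generalized hypertree width modulo equivalence. The contained query and the views may use any ACs, and all queries and views are part of the input. This proves the conjecture for acyclic queries. For recursively enumerable classes there are matching lower bounds. For bounded arity, and assuming FPT $\neq$ W[1], bounded treewidth modulo equivalence is necessary even for fixed-parameter tractability. For unbounded arity, and assuming the Exponential Time Hypothesis (ETH), the fixed-parameter tractable classes are those of bounded submodular width modulo equivalence (Theorem~\ref{thm:main}).

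{\bf Size of equivalent queries.} A CQ attains its least width on a subquery. For RSI1+ queries this fails badly. We construct queries of size $O(n^3)$ that are equivalent to acyclic queries, while every equivalent query of treewidth $k$ whose ACs compare variables with constants has at least $2^{\lfloor n/4k\rfloor}$ variables (Theorem~\ref{thm:size}). This bound is unconditional.

{\bf A second RSI.} With two closed LSIs and two closed RSIs, evaluation is NP-complete for a class of queries that has just \emph{two} equivalence classes, both containing acyclic queries (Theorem~\ref{thm:two}). Hence, unless P = NP, one RSI is the exact limit of our characterization. The construction carries over to conjunctive regular path queries (Theorem~\ref{thm:crpq}).

\vspace*{.2cm}
Two intermediate results take over the role of the core:

a) Every RSI1+ query has a finite, computable set of \emph{blocks}. Each block is a subquery, and constraint satisfaction over its hypergraph reduces to evaluating the query.

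b) Copies of the blocks can be glued into one equivalent RSI1+ query. It minimizes all three widths at once, even among finite unions of queries with arbitrary ACs.

Sections~\ref{sec:prelim} and~\ref{sec:generic} contain definitions and facts about ACs. Sections~\ref{sec:blocks} and~\ref{sec:unfold} prove (a) and (b). Section~\ref{sec:main} gives the algorithm and the classification, and Sections~\ref{sec:size} and~\ref{sec:two} give the two constructions. Regular path queries are treated in \ref{app:crpq}.

\subsection{Related work}

\textit{Containment with ACs:} Membership in NP with one RSI was established for increasingly general queries in \cite{ALM06,A19,AD20}, and for arbitrary contained queries in \cite{AD25}. The translation into Datalog in \cite{ALM06,AD20} derives one comparison at a time. That idea underlies both our unfolding and the outer loop of our algorithm. Sherkhonov and Marx \cite{SM17} show that containment of acyclic queries with comparisons is coNP-hard, and they find a polynomial class of tree patterns. Sternbach and Cohen \cite{SC26} reduce the number of canonical databases that must be tested. These works do not classify the tractable classes of containing queries.

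\vspace{10pt}
\textit{Width modulo equivalence:} We use the lower bounds of Grohe \cite{Grohe07} and Marx \cite{Marx13} as stated in Theorem~\ref{thm:gm}. Our local test is the consistency test of Chen and Dalmau \cite{CD05}, which extends that of \cite{DKV02}. Passing to minimal disjuncts and their cores is the standard method for unions of CQs \cite{Chen14,CGLP20}, and we adapt it to define blocks. Related characterizations of fixed-parameter tractability for ontology-mediated queries are given in \cite{BFLP19}. Unfolding a Datalog query is well known to cause exponential growth. Theorem~\ref{thm:size} shows that here no other equivalent query of small treewidth and with the same kind of ACs avoids it.

\vspace{10pt}
\textit{Reasoning by cases:} Clauses with two positive and two negative literals have been a source of coNP-hardness since Schaerf \cite{Schaerf93}. Gerasimova et al.\ \cite{GKKPZ22} study the same threshold for queries under a covering axiom. Section~\ref{sec:two} uses such clauses for a different purpose, namely to hide which of two queries a given query is equivalent to. Acyclic queries with $\neq$ between variables are known to be NP-hard to evaluate \cite{PY99}. Our ACs are selections, so our acyclic queries are themselves easy to evaluate.

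\vspace{10pt}
\textit{Regular path queries:} Barcel\'o, Romero and Vardi \cite{BRV16} proved that evaluating semantically acyclic unions of conjunctive two-way regular path queries is fixed-parameter tractable. Algorithms for bounded semantic treewidth are given in \cite{FGM24,FM25}. To our knowledge, whether polynomial time is possible has remained open. Theorem~\ref{thm:crpq} shows that it is not, unless P = NP.

\section{Preliminaries}
\label{sec:prelim}

Values are rational numbers. A conjunctive query with ACs (CQAC) is written $Q=Q_0+\beta$. Here $Q_0$ consists of the head and the relational subgoals, and $\beta$ is a conjunction of ACs with operators $<,\leq,=,\neq$. Heads and subgoals may contain constants, and every variable occurs in a relational subgoal. Variables not in the head are \emph{nondistinguished}. An AC is \emph{closed} if its operator is $\leq$. A closed \emph{LSI} has the form $X\leq a$, and a closed \emph{RSI} has the form $X\geq a$, where $a$ is a constant.

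We always work with a finite set $C$ of constants that includes those of the queries at hand. The \emph{terms} of a query are its variables and the members of $C$. All mappings fix constants. A \emph{solution} of $\beta$ is an assignment that satisfies it. A \emph{valuation} of $Q$ in a database $D$ is a solution that sends every relational subgoal to a fact of $D$, and $Q(D)$ is the set of images of the head under valuations. We write $Q_2\sqsubseteq Q_1$ if $Q_2(D)\subseteq Q_1(D)$ for all $D$, and $\equiv$ for containment in both directions.

A \emph{containment mapping} sends head to head and relational subgoals to relational subgoals. Every CQ has a \emph{core}. This is a subquery onto which the CQ retracts, and whose containment mappings to itself are all automorphisms.

The graph $G(\beta)$ has the terms as nodes. It has an edge $s\to t$ for each AC $s\leq t$ or $s<t$, edges in both directions for each equation, and an edge $c\to c'$ for all constants $c<c'$. We write $s\preceq_\beta t$ if there is a path, possibly empty, from $s$ to $t$. Satisfiability of $\beta$ can be tested in polynomial time \cite[Section 3]{AD20}. If $\beta$ is satisfiable, contracting the strongly connected components and dropping trivial ACs gives an equivalent query whose graph is acyclic. \emph{We assume throughout that queries are satisfiable and that this has been done.}

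\subsection{RSI1+ queries}

An \emph{RSI1+ query} has the form
\[
Q=Q_0+\eta\wedge\lambda\wedge(Z\geq b).
\]
Here $\eta$ consists of closed ACs whose variables are all in the head, $\lambda$ consists of closed LSIs on nondistinguished variables, and $Z$ is nondistinguished. The RSI may be absent. In that case we let both $Z$ and $b$ denote the constant $0$, and the trivial AC contributes no edge. Contraction preserves this form.

For a class $\CQ$ of queries we study three problems. Each has a query $Q\in\CQ$ in its input.
\begin{itemize}
\item $\Cont(\CQ)$: given any CQAC $Q_2$, is $Q_2\sqsubseteq Q$?
\item $\Cert(\CQ)$: given any CQAC views $\mathcal V$, a view instance $\mathcal I$ and a tuple $\bar t$, is $\bar t\in Q(D)$ for all $D$ with $\mathcal I\subseteq\mathcal V(D)$?
\item $\Eval(\CQ)$: given $D$ and $\bar t$, is $\bar t\in Q(D)$?
\end{itemize}
Fixed-parameter tractability (FPT) refers to the parameter $|Q|$.

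Each problem reduces in polynomial time to the one above it, with $Q$ unchanged. For $\Eval$, use views that copy the relations. For $\Cert$, let $Q_2$ have head $\bar t$ and contain, for each fact of $\mathcal I$, a fresh copy of the view definition with its head equated to that fact. Then $Q_2$ returns $\bar t$ on $D$ exactly when $\mathcal I\subseteq\mathcal V(D)$. If $Q_2$ is unsatisfiable, no such $D$ exists, and we detect this.

\subsection{Width}

The vertices of the hypergraph $H(Q)$ are the nondistinguished variables. Each relational subgoal contributes the set of its nondistinguished variables as an edge. The ACs contribute nothing.

A \emph{tree decomposition} is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any one vertex form a subtree. We use three widths.
\begin{itemize}
\item The \emph{treewidth} $\tw$ is at most $k$ if some decomposition has bags of size at most $k+1$.
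\item The \emph{generalized hypertree width} $\ghw$ is at most $k$ if some decomposition has every bag covered by at most $k$ edges. Acyclicity means $\ghw\leq1$, and always $\ghw\leq\tw+1$.
\item The \emph{submodular width} $\subw$ is at most $k$ if, for every monotone submodular $f$ with $f(\emptyset)=0$ and $f(e)\leq 1$ on edges, some decomposition has $f\leq k$ on all bags.
\end{itemize}
Each $w\in\{\tw,\ghw,\subw\}$ has the following properties.
\begin{enumerate}[label=(W\arabic*)]
\item Deleting a vertex $v$ from the hypergraph and its edges does not increase $w$.
\item An edge contained in another edge does not affect $w$.
\item If $H_1$ and $H_2$ share at most one vertex, then $w(H_1\cup H_2)\leq\max(w(H_1),w(H_2))$.
\end{enumerate}
For (W1), delete $v$ from the bags; for $\subw$, first extend $f$ by $B\mapsto f(B\setminus\{v\})$. Property (W2) is immediate. For (W3), join decompositions of the two parts by a tree edge.

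We write $w(Q)$ for $w(H(Q))$. The \emph{width modulo equivalence} $w^*(Q)$ is the infimum of $w(A)$ over all CQACs $A\equiv Q$.

A constraint satisfaction (CSP) instance with hypergraph $H$ consists of a finite domain and, for each edge, a list of the allowed assignments to its vertices. It asks for an assignment to all vertices that is allowed on every edge. We write CSP$(\mathcal H)$ when $H$ ranges over a class $\mathcal H$, with $H$ as the parameter.

\begin{theorem}[\cite{Grohe07,Marx13}; see Theorems 1.1 and 1.4 of the latter]
\label{thm:gm}
Let $\mathcal H$ be a recursively enumerable class of hypergraphs.
\begin{enumerate}[label=(\alph*)]
\item If $\mathcal H$ has bounded edge size and unbounded $\tw$, then CSP$(\mathcal H)$ is not FPT unless FPT = W[1].
\item If $\mathcal H$ has bounded $\subw$, then CSP$(\mathcal H)$ is FPT. Otherwise it is not FPT unless ETH fails.
\end{enumerate}
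\end{theorem}

\section{Generic solutions of a collection of ACs}
\label{sec:generic}

A solution is \emph{generic} if it is injective on terms. If $\sigma$ is a generic solution for a query $A$, then the database $\sigma(A_0)$ is a copy of $A_0$. Hence every valuation of another query $Q$ in this database that produces the image of the head of $A$ has the form $\sigma h$, where $h:Q_0\to A_0$ is a containment mapping. We use this fact repeatedly.

\begin{lemma}
\label{lem:top}
Suppose $G(\beta)$ is acyclic and $\beta$ has no AC $s\neq s$. Then $\beta$ has a generic solution $\sigma$, called a \emph{top solution}, such that for all terms $s$ and all $a\in C$,
\[
\sigma(s)\leq a\quad\text{if and only if}\quad s\preceq_\beta a.
\]
\end{lemma}

\begin{proof}
Fix $M$ larger than all constants. Let $u(X)$ be the least constant reachable from $X$, or $M$ if there is none. List the variables $X_1,\ldots,X_n$ in topological order, and put $\sigma(X_i)=u(X_i)-(n+1-i)\varepsilon$. Here $\varepsilon>0$, and $n\varepsilon$ is less than the distance between any two members of $C\cup\{M\}$.

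This map is injective on terms, so disequations hold. An edge $X_i\to X_j$ gives $u(X_i)\leq u(X_j)$ and $i<j$. An edge $X\to c$ gives $u(X)\leq c$. An edge $c\to X$ gives $c<u(X)$, by acyclicity. So $\sigma$ increases strictly along every edge. Finally, $\sigma(X)\leq a$ holds exactly when $u(X)\leq a$.
\end{proof}

\begin{lemma}
\label{lem:perturb}
If $\nu$ is a solution of $\beta$ and $\sigma$ is a generic solution, then $(1-\varepsilon)\nu+\varepsilon\sigma$ is a generic solution for all sufficiently small rational $\varepsilon>0$.
\end{lemma}

\begin{proof}
Convex combinations preserve $<$ and $\leq$. The difference between the values of two distinct terms is an affine function of $\varepsilon$ that is nonzero at $\varepsilon=1$. It therefore vanishes at most once.
\end{proof}

The next lemma is the known fact that closed ACs need no normalization \cite[Section 2.1]{AD20}.

\begin{lemma}
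\label{lem:closed}
Let $A_0+\alpha\sqsubseteq Q_0+\beta$, where $\beta$ is closed. For every solution $\nu$ of $\alpha$ there is a containment mapping $h:Q_0\to A_0$ such that $\nu h$ satisfies $\beta$.
\end{lemma}

\begin{proof}
For generic $\nu$, evaluate the containing query on $\nu(A_0)$. Any other $\nu$ is the limit of a sequence of generic solutions, by Lemmas~\ref{lem:top} and~\ref{lem:perturb}. One mapping $h$ serves infinitely many of them, and closed ACs are preserved in the limit.
\end{proof}

\section{The blocks of a query}
\label{sec:blocks}

In this section we find the parts of an RSI1+ query $Q=Q_0+\beta$ that no equivalent query can avoid, and we show that they make evaluation hard.

For a generic solution $\tau$ of $\beta$, let $Q^\tau$ be the following CQ. Start with $Q_0$. For each term $s$ and each constant $a$ of $Q$, add the unary subgoal $U_{\leq a}(s)$ if $\tau(s)\leq a$, and add $U_{\geq a}(s)$ if $\tau(s)\geq a$. We call these new subgoals \emph{labels}. There are finitely many queries $Q^\tau$, and they can be computed by listing the orderings of the terms.

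\begin{definition}
The query $Q^\tau$ is \emph{minimal} if, whenever some $Q^{\tau'}$ has a containment mapping to $Q^\tau$, there is also one from $Q^\tau$ to $Q^{\tau'}$. A \emph{block} is a pair $(K,\tau)$ in which $K$ is a core of a minimal $Q^\tau$. We write $K_0$ for $K$ without its labels.
\end{definition}

As $K$ is a retract of $Q^\tau$, its terms carry the same labels in $K$ as in $Q^\tau$.

\begin{example}
\label{ex:run}
Let $Q$ be the query $q()\symif e(X,Y),f(Y,Z),X\leq0,Z\geq0$, together with the loops $e(V,V)$ and $f(V,V)$ for each of its three variables $V$. If $\tau(Y)>0$, then $Z$ folds onto $Y$, which leaves $e(X,Y)$ and loops. If $\tau(Y)<0$, then $X$ folds onto $Y$, which leaves $f(Y,Z)$ and loops. Neither labelled query maps to the other, so these are the two blocks.
\end{example}

\begin{lemma}
\label{lem:blocks}
\begin{enumerate}[label=(\alph*)]
\item For every generic solution $\sigma$ of $\beta$ there are a block $(K,\tau)$ and containment mappings $h:Q_0\to K_0$ and $g:K_0\to Q_0$ such that $\sigma gh$ satisfies $\beta$.
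\item For every block $(K,\tau)$ there is a containment mapping $h:Q_0\to K_0$ such that $\tau h$ satisfies $\beta$. For every such $h$ there is a containment mapping $\psi:K_0\to Q_0$ such that $h\psi$ is the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By finiteness, some minimal $Q^\tau$ has a containment mapping to $Q^\sigma$. Let $h$ retract $Q^\tau$ onto its core $K$, and let $g$ be that mapping restricted to $K$. Every semi-interval AC of $\beta$ appears as a label in $Q^\tau$, so $\sigma gh$ satisfies it. The mapping $gh$ fixes the head variables, so $\sigma gh$ also satisfies $\eta$.

(b) The retraction onto $K$ is such an $h$. Now let $h$ be any such mapping. By Lemma~\ref{lem:perturb}, $\tau'=(1-\varepsilon)\tau h+\varepsilon\tau$ is a generic solution for small $\varepsilon$. A closed comparison with a constant that fails at $\tau h$ also fails at $\tau'$ when $\varepsilon$ is small. So every label of a term $s$ in $Q^{\tau'}$ is a label of $h(s)$ in $K$. Thus $h$ is a containment mapping from $Q^{\tau'}$ to $K\subseteq Q^\tau$.

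Minimality now gives a containment mapping $\varphi:K\to Q^{\tau'}$. Since $K$ is a core, $h\varphi$ is an automorphism of $K$. Take $\psi=\varphi(h\varphi)^{-1}$.
\end{proof}

\subsection{Blocks bound the width from below}

\begin{proposition}
\label{prop:lower}
Suppose $Q$ is equivalent to a finite union of CQACs $A_1,\ldots,A_m$. Then $w(K_0)\leq\max_j w(A_j)$ for every block $(K,\tau)$ and each of the three widths $w$.
\end{proposition}

\begin{proof}
Move $\tau$ slightly, keeping its labels, so that it also avoids the constants of the $A_j$. By Lemma~\ref{lem:blocks}(b), $Q$ computes the image of its head on $\tau(K_0)$. Hence so does some disjunct $A=A_0+\alpha$, by a valuation $\tau g$ in which $g:A_0\to K_0$ is a containment mapping. Since $A\sqsubseteq Q$, Lemma~\ref{lem:closed} gives $h:Q_0\to A_0$ such that $\tau gh$ satisfies $\beta$. Lemma~\ref{lem:blocks}(b) gives $\psi$ such that $gh\psi$ is the identity.

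Thus $\iota=h\psi$ embeds $K_0$ in $A_0$, and $g\iota$ is the identity. In particular, $\iota$ sends nondistinguished variables to nondistinguished variables. Identify each such variable $Y$ with $\iota(Y)$, and delete all other vertices from $H(A)$. Every edge of $H(K_0)$ is still present. Every remaining edge lies inside an edge of $H(K_0)$, because if a subgoal of $A$ contains $\iota(Y)$, then its image under $g$ contains $Y$. Now apply (W1) and (W2).
\end{proof}

\subsection{Blocks make evaluation hard}

\begin{proposition}
\label{prop:csp}
Given a block $(K,\tau)$ of $Q$ and a CSP instance with hypergraph $H(K_0)$, we can build in polynomial time a database $D$ and a tuple $\bar t$ such that $\bar t\in Q(D)$ if and only if the instance is solvable.
\end{proposition}

\begin{proof}
For each nondistinguished variable $Y$ of $K_0$ and each domain element $d$, choose a number $v(Y,d)$ that compares with every constant of $Q$ as $\tau(Y)$ does. Choose these numbers distinct from each other and from the values under $\tau$ of the head variables.

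For each subgoal of $K_0$ and each assignment $f$ allowed on its edge, put one fact in $D$. It is obtained by substituting $v(Y,f(Y))$ for each nondistinguished $Y$ and $\tau(W)$ for each head variable $W$. On the empty edge, the empty assignment is allowed. Let $\bar t$ be the image of the head under $\tau$.

Suppose $f$ solves the instance. The same substitution then maps all of $K_0$ into $D$. Composing it with the mapping $h$ of Lemma~\ref{lem:blocks}(b) gives a valuation of $Q$ that produces $\bar t$.

Conversely, let $\nu$ be a valuation that produces $\bar t$. Let $\pi$ send $v(Y,d)$ to $Y$ and $\tau(W)$ to $W$, and let it fix the constants of $Q$. Then $h=\pi\nu$ is a containment mapping from $Q_0$ to $K_0$, and $\tau h$ satisfies $\beta$. Take $\psi$ from Lemma~\ref{lem:blocks}(b). Since $\pi\nu\psi$ is the identity, we can write $\nu\psi(Y)=v(Y,f(Y))$ for an assignment $f$. Moreover, $\nu\psi$ sends each subgoal of $K_0$ to a fact that was created from that same subgoal. So $f$ is allowed on every edge.
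\end{proof}

\section{An equivalent query of least width}
\label{sec:unfold}

We now show that the bound of Proposition~\ref{prop:lower} is attained by a single query. This query also maps into $Q$, which is what the algorithm will need.

\begin{theorem}
\label{thm:unfold}
From an RSI1+ query $Q$ we can compute an equivalent RSI1+ query $Q^*$, with the same head and the same $\eta$, and a containment mapping $g:Q^*_0\to Q_0$, such that:
\begin{enumerate}[label=(\alph*)]
\item $g$ sends nondistinguished variables to nondistinguished variables, and it sends every AC of $Q^*$ to an AC of $Q$;
\item for each $w\in\{\tw,\ghw,\subw\}$, both $w(Q^*)$ and $w^*(Q)$ equal the largest value of $w(K_0)$ over the blocks of $Q$.
\end{enumerate}
\end{theorem}

The construction has two parts. We first derive the ACs of a contradiction from $Q$, one block at a time. We then unfold this derivation into a tree of blocks.

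\subsection{Construction of the derivation}

Put $\beta^0=\beta$. For $i=1,2,\ldots$, as long as $G(\beta^{i-1})$ is acyclic, do the following.
\begin{enumerate}
\item Take a top solution $\sigma_i$ of $\beta^{i-1}$. It is a generic solution of $\beta$, so Lemma~\ref{lem:blocks}(a) gives a block with relational part $K_0$ and mappings $h_i$ and $g_i$.
\item If $g_i$ sends a variable of $K_0$ to a head variable or a constant, replace that variable by its image. Call the result $A_i$, and keep the names $h_i:Q_0\to A_i$ and $g_i:A_i\to Q_0$ for the induced mappings. By (W1), $w(A_i)\leq w(K_0)$.
\item Put $t_i=g_ih_i(Z)$ and $\beta^i=\beta^{i-1}\wedge(t_i<b)$.
\end{enumerate}
We have $\sigma_i(t_i)\geq b$, while $\sigma_i(t_j)<b$ for $j<i$. So the terms $t_i$ are distinct, and the process stops at some stage $m$, when $G(\beta^m)$ has a cycle.

\begin{lemma}
\label{lem:derive}
Let $X\leq a$ be in $\lambda$, let $i\leq m$, and put $s=g_ih_i(X)$.
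\begin{enumerate}[label=(\alph*)]
\item If $s$ is a nondistinguished variable, then either $\lambda$ contains $s\leq c$ for some $c\leq a$, or $b\leq a$ and $s=t_j$ for some $j<i$.
\item Otherwise, $s\leq a$ follows from $\eta$ and those ACs $t_j<b$, $j<i$, in which $t_j$ is a head variable.
\end{enumerate}
Moreover, either $t_m$ is the variable $Z$, or $t_m$ is a head variable or constant and $\eta$ implies $t_m\geq b$.
\end{lemma}

\begin{proof}
Since $\sigma_i(s)\leq a$, Lemma~\ref{lem:top} gives a path from $s$ to $a$ in $G(\beta^{i-1})$. The first constant on this path is at most $a$, by acyclicity. Edges out of a nondistinguished variable go to constants, and they come from $\lambda$ or from an added AC. Edges out of a head variable go to head variables or constants, and they come from $\eta$ or from an added AC. This proves (a) and (b).

The edge $t_m\to b$ closes a cycle, so $G(\beta^{m-1})$ has a path from $b$ to $t_m$. Every added edge enters $b$, so this path lies in $G(\beta)$. The only edge of $G(\beta)$ that enters a nondistinguished variable is $b\to Z$. If $t_m$ is not nondistinguished, then the last constant on the path is at least $b$, and all edges after it come from $\eta$.
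\end{proof}

\subsection{Construction of the query}

We define sets of subgoals $E_1,\ldots,E_m$ recursively. In all copies below, head variables and constants are shared, and nondistinguished variables are fresh.

The set $E_i$ starts with a copy of $A_i$, and its \emph{root} is the copy of $h_i(Z)$. For every nondistinguished variable $Y$ of this copy with $g_i(Y)=t_j$ and $j<i$, we add a copy of $E_j$ and identify its root with $Y$. That root is nondistinguished, because $t_j$ is.

The relational subgoals of $Q^*$ consist of one copy of each of $E_1,\ldots,E_m$. The mappings $g_i$ agree on identified variables, so together they define $g$. The ACs of $Q^*$ are:
\begin{itemize}
\item those of $\eta$;
\item $Y\leq c$, whenever $g(Y)\leq c$ is in $\lambda$;
\item $Z^*\geq b$, if $t_m$ is the variable $Z$, where $Z^*$ is the root of $E_m$.
\end{itemize}

\begin{example}
For the query of Example~\ref{ex:run}, the first top solution has $Y>0$. It uses the block with $e(X,Y)$ and gives $t_1=Y$. The second has $Y<0$. It uses the block with $f(Y,Z)$ and gives $t_2=Z$, which closes a cycle. So $E_2$ is the second block with the first one glued to it at $Y$.
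\end{example}

\subsection{Proof of Theorem~\ref{thm:unfold}}

\begin{proof}
Part (a) holds by construction. It implies that the graph of the ACs of $Q^*$ is acyclic and that $Q\sqsubseteq Q^*$.

For the other containment, let $\nu$ be a valuation of $Q^*$ in $D$, and suppose the tuple it produces is not in $Q(D)$. We show by induction on $i$ that the root of every copy of $E_i$ has value less than $b$.

Take such a copy, and view $\nu$ as an assignment on the copy of $A_i$ with which it starts. Then $\nu h_i$ maps $Q_0$ into $D$, produces the same tuple, and satisfies $\eta$. We check that it satisfies each $X\leq a$ in $\lambda$. Put $Y=h_i(X)$.
\begin{itemize}
\item In case (a) of Lemma~\ref{lem:derive}, either $Q^*$ has an AC $Y\leq c$ with $c\leq a$, or $Y$ is the root of a copy of $E_j$ with $j<i$, and then $\nu(Y)<b\leq a$.
\item In case (b), $Y=s$. A head variable $t_j$ is itself the root of $E_j$, so all ACs used in that case hold by induction.
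\end{itemize}
Since $\nu h_i$ is not a valuation of $Q$, it must violate $Z\geq b$. This completes the induction. For $i=m$ it contradicts the last statement of Lemma~\ref{lem:derive}, because $\nu$ satisfies the ACs of $Q^*$. Hence $Q^*\equiv Q$.

The hypergraph $H(Q^*)$ is built by gluing copies of the $H(A_i)$ at no more than one vertex at a time. By (W3) and Proposition~\ref{prop:lower},
\[
w(Q^*)\leq\max_K w(K_0)\leq w^*(Q)\leq w(Q^*).\qedhere
\]
\end{proof}

\section{When containment and certain answers are tractable}
\label{sec:main}

This section proves our classification.

\begin{theorem}
\label{thm:main}
Let $\CQ$ be a class of RSI1+ queries, and consider any of the problems $\Cont(\CQ)$, $\Cert(\CQ)$ and $\Eval(\CQ)$.
\begin{enumerate}[label=(\alph*)]
\item If $\ghw^*$ is bounded on $\CQ$, the problem is solvable in polynomial time.
\item Let $\CQ$ be recursively enumerable and of bounded arity, and assume FPT $\neq$ W[1]. Then the problem is polynomial if and only if it is FPT, if and only if $\tw^*$ is bounded on $\CQ$.
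\item Let $\CQ$ be recursively enumerable, and assume ETH. Then the problem is FPT if and only if $\subw^*$ is bounded on $\CQ$.
\end{enumerate}
\end{theorem}

For (a) we cannot afford to construct $Q^*$, as Section~\ref{sec:size} will show. The algorithm works on the given query, and $Q^*$ appears only in the proof of correctness.

\subsection{The algorithm}

Fix $k\geq1$. The input consists of $Q_1=Q_{10}+\eta\wedge\lambda\wedge(Z\geq b)$ and a CQAC $Q_2=Q_{20}+\beta_2$.

\vspace{2mm}
{\bf Algorithm Cont-$k$}:
\begin{enumerate}
\item Find the substitution $\mu_0$ for the head variables that sends the head of $Q_1$ to the head of $Q_2$. Reject if there is none, or if $\beta_2$ does not imply $\mu_0(\eta)$.
\item Put $\gamma=\beta_2$. While $G(\gamma)$ is acyclic and some term $t$ of $Q_2$ passes the test below and $t<b$ is not yet in $\gamma$, add $t<b$ to $\gamma$. If $Z$ is a constant, only $t=b$ is tried.
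\item Accept if $G(\gamma)$ has a cycle, and reject otherwise.
\end{enumerate}

{\bf The test for $t$.} For each nondistinguished variable $X$ of $Q_1$, let $L(X)$ be the set of terms $s$ of $Q_2$ such that $s\preceq_\gamma a$ for every $X\leq a$ in $\lambda$. If $X=Z$, require also that $s=t$.

For each set $S$ of at most $k$ relational subgoals of $Q_1$, let $V_S$ be the set of their nondistinguished variables. Let $F_S$ consist of the maps $f$ on $V_S$ such that:
\begin{itemize}
\item $f(X)\in L(X)$ for all $X\in V_S$;
\item $f\cup\mu_0$ sends every subgoal of $Q_{10}$ whose nondistinguished variables lie in $V_S$ to a subgoal of $Q_{20}$.
\end{itemize}
Repeatedly delete any $f\in F_S$ for which, for some $S'$, no member of $F_{S'}$ agrees with $f$ on $V_S\cap V_{S'}$. The term $t$ \emph{passes} if no $F_S$ is empty at the end.

A member of $F_S$ is determined by the images of at most $k$ subgoals, so the test takes polynomial time. Each round of Step 2 uses a new term, and Step 1 needs one satisfiability test per AC of $\eta$. Hence the whole algorithm is polynomial for fixed $k$.

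\subsection{Proof that the algorithm is correct}

\begin{lemma}
\label{lem:test}
\begin{enumerate}[label=(\alph*)]
\item If a containment mapping $\mu:Q_{10}\to Q_{20}$ has $\mu(X)\in L(X)$ for all nondistinguished $X$, then $t$ passes.
\item If $t$ passes and $\ghw^*(Q_1)\leq k$, then there is a containment mapping $\mu:Q^*_{10}\to Q_{20}$ with $\mu(Y)\in L(g(Y))$ for all nondistinguished $Y$. Here $Q_1^*$ and $g$ are given by Theorem~\ref{thm:unfold}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The restrictions of $\mu$ are never deleted.

(b) Take a rooted tree decomposition of $H(Q_1^*)$ in which each bag $B$ is covered by at most $k$ subgoals. Let $S_B$ be the set of their images under $g$, so that $g(B)\subseteq V_{S_B}$. From the root downwards, choose a surviving $f_B\in F_{S_B}$ that agrees with the choice made at the parent.

Put $\mu(Y)=f_B(g(Y))$ for $Y\in B$, and let $\mu=\mu_0$ on the head variables. This is well defined because the bags containing $Y$ form a subtree. The nondistinguished variables of a subgoal of $Q_1^*$ lie in one bag $B$. Its image under $g$ is therefore among the subgoals that $f_B\cup\mu_0$ sends into $Q_{20}$.
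\end{proof}

\begin{proposition}
\label{prop:correct}
If Algorithm Cont-$k$ rejects, then $Q_2\not\sqsubseteq Q_1$. If it accepts and $\ghw^*(Q_1)\leq k$, then $Q_2\sqsubseteq Q_1$.
\end{proposition}

\begin{proof}
If Step 1 rejects, then some solution of $\beta_2$ gives a head tuple that does not match the head of $Q_1$ or violates $\eta$. So containment fails.

Suppose Step 3 rejects, and let $\sigma$ be a top solution of the final $\gamma$. The query $Q_2$ computes the image of its head on $\sigma(Q_{20})$. Suppose $Q_1$ does too, by a valuation $\sigma\mu$. Put $t=\mu(Z)$. By Lemma~\ref{lem:top}, $\mu$ respects the sets $L(X)$ for $t$, so $t$ passes. Hence $t<b$ is in $\gamma$. This contradicts $\sigma\mu(Z)\geq b$.

Now suppose the algorithm accepts. Assume that a valuation $\nu$ of $Q_2$ in some $D$ produces a tuple outside $Q_1(D)=Q_1^*(D)$. We show by induction that $\nu$ satisfies every AC added to $\gamma$.

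When $t$ passes, take $\mu$ from Lemma~\ref{lem:test}(b). Then $\nu\mu$ maps the subgoals of $Q_1^*$ into $D$ and produces the same tuple. It satisfies $\eta$ by Step 1. For each LSI $Y\leq a$ of $Q^*_1$ on a nondistinguished variable, $g(Y)\leq a$ is in $\lambda$. So $\mu(Y)\preceq_\gamma a$, and $\nu\mu(Y)\leq a$ by induction. Consequently $Q_1^*$ has the RSI $Z^*\geq b$, and $\nu\mu$ violates it. Since $g(Z^*)=Z$, we have $\mu(Z^*)=t$, and so $\nu(t)<b$.

Thus $\nu$ satisfies the final $\gamma$. But the cycle in $G(\gamma)$ contains an added AC, which is strict. This is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By the reductions of Section~\ref{sec:prelim}, it suffices to prove the upper bounds for $\Cont$ and the lower bounds for $\Eval$. Proposition~\ref{prop:correct} gives (a). It also gives the upper bound in (b), since $\ghw\leq\tw+1$.

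For the upper bound in (c), compute $Q_1^*$ and run the algorithm on it. Replace the test by the exact question whether some containment mapping respects the sets $L(X)$. Once the subgoals without nondistinguished variables have been checked, this is a CSP instance of polynomial size with hypergraph $H(Q_1^*)$. It is FPT by Theorems~\ref{thm:unfold} and~\ref{thm:gm}(b). The proof of Proposition~\ref{prop:correct} applies with $g$ the identity, as the exact test has both properties in Lemma~\ref{lem:test}.

For the lower bounds, let $\mathcal H$ be the class of the hypergraphs of all blocks of queries in $\CQ$. It is recursively enumerable, and its edge size is bounded if the arity is. By Theorem~\ref{thm:unfold}, $w$ is unbounded on $\mathcal H$ whenever $w^*$ is unbounded on $\CQ$. Given an instance of CSP$(\mathcal H)$, enumerate $\CQ$ until a query has a block with the hypergraph of the instance. The time taken and the query found depend only on that hypergraph. Proposition~\ref{prop:csp} completes an FPT reduction to $\Eval(\CQ)$, and Theorem~\ref{thm:gm} applies.
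\end{proof}

\begin{corollary}
Containment of any CQAC in an RSI1+ query with acyclic relational subgoals is decidable in polynomial time.
\end{corollary}

The same holds for the RSI1 disjoint-AC pairs of \cite{AD20}, when the containing query is acyclic and neither query implies equations. Find one containment mapping $\mu$, which takes polynomial time \cite{CR00}. Append the designated single-mapping variables to the head of $Q_1$, and their images under $\mu$ to the head of $Q_2$. This makes $Q_1$ an RSI1+ query, and by Lemma~\ref{lem:closed} it does not affect containment.

\begin{example}
It is not enough that the relational subgoals alone come from a tractable class. Take the Boolean query with subgoals $e(W,W)$ and $e(X_i,X_j)$ for $1\leq i\neq j\leq n$, and with the AC $X_1\leq0$. Without the AC it is equivalent to $e(W,W)$. With the AC it decides whether a graph has a clique of size $n$: give the vertices negative values, and add one isolated positive vertex with a loop.
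\end{example}

\section{When every equivalent query of small width is large}
\label{sec:size}

The query $Q^*$ may be exponentially larger than $Q$. We show that this is unavoidable, even if a much larger treewidth than the optimum is allowed.

\begin{theorem}
\label{thm:size}
For each $n\geq1$ there is a Boolean RSI1+ query $P_n$, with $O(n^2)$ variables and $O(n^3)$ ternary subgoals, such that:
\begin{enumerate}[label=(\alph*)]
\item $P_n$ is equivalent to an acyclic RSI1+ query of treewidth at most $2$;
\item if $A\equiv P_n$, every AC of $A$ compares a variable with a constant, and $\tw(A)\leq k$ with $k\geq1$, then $A$ has at least $2^{\lfloor n/4k\rfloor}$ variables.
\end{enumerate}
\end{theorem}

Thus every equivalent query of this kind and of polynomial size has treewidth $\Omega(n/\log n)$. This includes all equivalent subqueries of $P_n$.

\subsection{Construction of the queries}

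We use ternary predicates $r_1,\ldots,r_n$. The \emph{gate} $\Gamma_i(U,V,W)$ consists of the subgoal $r_i(U,V,W)$ and, for every $j\leq n$, the subgoals
\[
r_j(W,W,W)\qquad\text{and}\qquad r_j(S,S',S)\ \text{ for all }S,S'\in\{U,V\}.
\]
The query $P_n$ has variables $X_{c,l}$ for $0\leq l\leq n$ and $0\leq c\leq n-l$. We call $l$ the \emph{level}. Its subgoals are the gates
\[
\Gamma_l(X_{c,l-1},\,X_{n-l+1,l-1},\,X_{c,l})\qquad(1\leq l\leq n,\ \ 0\leq c\leq n-l).
\]
Its ACs are $X_{c,0}\leq0$ for all $c$, and $X_{0,n}\geq0$. We also define the one-gate queries
\[
M_i:\quad q()\symif\Gamma_i(U,V,W),\ U\leq0,\ V\leq0,\ W\geq0.
\]

\begin{lemma}
\label{lem:union}
$P_n\equiv M_1\cup\cdots\cup M_n$.
\end{lemma}

\begin{proof}
Given a valuation of $P_n$, take the least level $l\geq1$ with a nonnegative variable. The gate of that variable satisfies $M_l$.

Conversely, map $P_n$ to $M_i$ as follows. Send all variables of level at least $i$ to $W$. Below level $i$, send $X_{c,l}$ to $V$ if $c=n-i+1$, and to $U$ otherwise. Gates of level $i$ go to $\Gamma_i(U,V,W)$, and higher gates go to loops on $W$. In a lower gate the first and third arguments have the same image, so all its subgoals go to subgoals $r_j(S,S',S)$ with $S,S'\in\{U,V\}$. The ACs are preserved, and so $M_i\sqsubseteq P_n$.
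\end{proof}

Each $M_i$ is acyclic and has treewidth $2$. So part (a) follows from Proposition~\ref{prop:lower} and Theorem~\ref{thm:unfold}.

\subsection{Proof of the lower bound}

We extract a circuit from $A$ and split it into connected columns. We then show that the columns have too many distinct neighbours for a small graph of treewidth $k$.

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
Let $A=A_0+\alpha$. Choose numbers $x<y<0<z$ that are not constants of $A$. Since $M_j\sqsubseteq A$, there is a valuation $\nu_j$ of $A$ in the database $\Gamma_j(x,y,z)$, for each $j\leq n$. In particular, $A_0$ contains no constants.

\emph{The circuit.} Call a variable $X$ an \emph{input} if $\alpha$ implies $X\leq0$. Let $\Delta$ be the least set that contains the inputs and contains $W$ whenever $r_i(U,V,W)$ is a subgoal with $U,V\in\Delta$.

We claim that $\alpha$ implies $R\geq0$ for some $R\in\Delta$. Suppose not. The ACs restrict each variable separately to a nondegenerate interval with finitely many points removed. So there is a generic solution that is negative on $\Delta$ and positive elsewhere. The query $A$ is true on the resulting database. By the definition of $\Delta$, no $M_i$ is true on it. This contradicts Lemma~\ref{lem:union}.

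For each $W\in\Delta$ that is not an input, fix a subgoal $r_i(U,V,W)$ such that $U$ and $V$ entered $\Delta$ before $W$. Call $U$ the \emph{left child} and $V$ the \emph{right child} of $W$. For $X\in\Delta$ put
\[
S_y(X)=\{j:\nu_j(X)=y\},\qquad S_z(X)=\{j:\nu_j(X)=z\}.
\]
These sets are disjoint. The set $S_z$ is empty for inputs, and $S_z(R)=\{1,\ldots,n\}$.

Under $\nu_j$, the triple $(U,V,W)$ goes to $(z,z,z)$, or to $(s,s',s)$ with $s,s'\in\{x,y\}$, or, only if $j=i$, to $(x,y,z)$. Therefore:
\begin{enumerate}[label=(\roman*)]
\item $S_y(U)=S_y(W)$;
\item $S_z(U)=S_z(V)$, and this set either equals $S_z(W)$ or is obtained from it by removing $i$, in which case $i\in S_y(V)$.
\end{enumerate}

\emph{The columns.} Following left children from any variable of $\Delta$ leads to an input. A \emph{column} is the set of all variables that lead to the same input. By (i), $S_y$ is constant on each column. The \emph{rank} of a column is the largest value of $|S_z|$ on it.

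Call two columns adjacent if some subgoal contains a variable of each. Each column is connected through subgoals, so the graph of columns is a minor of the primal graph of $A$. It therefore has treewidth at most $k$, and each of its subgraphs with $N$ vertices has at most $kN$ edges.

Consider a column of rank $\rho$ and a variable $W$ in it with $|S_z(W)|=\rho$. Follow left children from $W$ to the input. By (ii), the elements of $S_z(W)$ are removed one at a time, say in the order $i_\rho,\ldots,i_1$. Let $V_p$ be the right child at the step that removes $i_p$. Then
\[
S_z(V_p)=\{i_1,\ldots,i_{p-1}\}\qquad\text{and}\qquad i_p\in S_y(V_p).
\]
For $p<p'$, the index $i_p$ belongs to $S_z(V_{p'})$ and to $S_z(W)$. So it belongs to neither $S_y(V_{p'})$ nor $S_y(W)$. Hence $W,V_1,\ldots,V_\rho$ lie in pairwise distinct columns. The column of $V_p$ is adjacent to that of $W$ and has rank at least $p-1$.

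\emph{The count.} Let $N_r$ be the number of columns of rank at least $r$. We have shown that every column of rank at least $r+4k$ has at least $4k$ neighbours of rank at least $r$. Summing degrees in the subgraph formed by the columns of rank at least $r$ gives
\[
4k\,N_{r+4k}\leq 2k\,N_r.
\]
The column of $R$ has rank $n$, so $N_n\geq1$. Hence $N_0\geq2^{\lfloor n/4k\rfloor}$.
\end{proof}

The restriction on the ACs of $A$ is needed, because ACs do not contribute to our widths. Give every gate of $P_n$ its own three variables. Require each of its first two arguments to be at most the third argument of the gate that feeds it, or at most $0$ on level $1$. Keep the RSI on the last gate. This query has treewidth $2$ and polynomial size. It contains $P_n$, and the first argument in Lemma~\ref{lem:union} shows that it is contained in the union of the $M_i$.

\section{Queries with two LSIs and two RSIs}
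\label{sec:two}

By symmetry, Theorem~\ref{thm:main} also holds for queries with many RSIs and at most one LSI. The next case already fails, even for evaluation.

\begin{theorem}
\label{thm:two}
There are Boolean acyclic queries $\Ayes$ and $\Ano$, a database $D$ on which $\Ayes$ is true and $\Ano$ is false, and a polynomial-time map from 3CNF formulas $\phi$ to queries $Q_\phi$, such that
\[
Q_\phi\equiv\Ayes\ \text{ if $\phi$ is satisfiable},\qquad Q_\phi\equiv\Ano\ \text{ otherwise}.
\]
All these queries use two ternary predicates, and their only ACs are two closed LSIs and two closed RSIs.
\end{theorem}

\subsection{Construction of the queries}

Read $\OR(U,V,W)$ as the clause $U\vee V\vee\neg W$, and read $\AND(U,V,W)$ as $\neg U\vee\neg V\vee W$. We rewrite $\phi$ as a set $\Phi$ of such atoms, with two special variables $F$ and $T$.
\begin{itemize}
\item For each variable $V$, introduce a variable $\overline V$ with the atoms $\OR(V,\overline V,T)$ and $\AND(V,\overline V,F)$. It stands for the literal $\neg V$.
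\item Replace each clause $L_1\vee L_2\vee L_3$ by $\OR(L_1,L_2,U)$ and $\OR(U,L_3,T)$, where $U$ is new.
\end{itemize}
Then $\phi$ is satisfiable if and only if $\Phi$ has a satisfying assignment with $F$ false and $T$ true.

Let $\CT$ be the set of all atoms over $\{F,T\}$ except $\OR(F,F,T)$ and $\AND(T,T,F)$. These are the atoms that hold under the intended values. Let $\mathrm{loops}(V)$ denote the pair $\OR(V,V,V),\AND(V,V,V)$, and let $\delta$ denote the ACs $X_1\leq0,\ X_2\leq0,\ Y_1\geq0,\ Y_2\geq0$. Define
\begin{align*}
\Ayes:\quad q()&\symif\OR(X_1,X_2,F),\ \AND(Y_1,Y_2,T),\ \CT,\ \delta,\\
\Ano:\quad q()&\symif\OR(X_1,X_2,S),\ \AND(Y_1,Y_2,S),\ \mathrm{loops}(S),\ \delta.
\end{align*}
Both queries are acyclic. The query $Q_\phi$ is $\Ayes$ together with the atoms of $\Phi$ and $\mathrm{loops}(V)$ for each variable $V$ of $\Phi$. The loops on $F$ and $T$ are already in $\CT$. The database $D$ is $\CT$ with $-1$ for $F$ and $1$ for $T$.

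\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
The query $\Ayes$ is true on $D$: send $X_1,X_2,F$ to $-1$ and $Y_1,Y_2,T$ to $1$. In a valuation of $\Ano$ in $D$, the first subgoal would force $S=-1$ and the second would force $S=1$. So $\Ano$ is false on $D$.

For every $\phi$ we have $\Ano\sqsubseteq Q_\phi\sqsubseteq\Ayes$. The first containment follows by sending $F$, $T$ and all variables of $\Phi$ to $S$. The second holds because $\Ayes$ is a subquery of $Q_\phi$.

Suppose $\phi$ is satisfiable. A satisfying assignment, read as a map to $\{F,T\}$, sends $\Phi$ and the loops into $\CT$. It retracts $Q_\phi$ onto $\Ayes$, so $\Ayes\sqsubseteq Q_\phi$.

Suppose $\phi$ is unsatisfiable, and let $\nu$ be a valuation of $Q_\phi$ in any database. Call $F$, $T$ or a variable of $\Phi$ true if its value is nonnegative. Then $F$ is true, or $T$ is false, or some atom of $\Phi$ is violated. Take respectively $\OR(X_1,X_2,F)$, or $\AND(Y_1,Y_2,T)$, or the violated atom. Its image is a fact of one of two forms:
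\[
\OR(u,v,s)\ \text{ with }u,v\leq0\leq s,\qquad \AND(u,v,s)\ \text{ with }u,v\geq0\geq s.
\]
In both cases the database contains $\mathrm{loops}(s)$. In the first case, send $X_1,X_2$ to $u,v$ and send $S,Y_1,Y_2$ to $s$. In the second, send $Y_1,Y_2$ to $u,v$ and send $S,X_1,X_2$ to $s$. This is a valuation of $\Ano$. Hence $Q_\phi\sqsubseteq\Ano$.
\end{proof}

\begin{corollary}
The class of the queries $Q_\phi$ has bounded arity and bounded treewidth modulo equivalence, and its evaluation problem is FPT. Nevertheless, evaluation is NP-complete on the fixed database $D$, and containment and certain answers are NP-hard. Moreover, containment in the fixed acyclic query $\Ano$ is coNP-hard.
\end{corollary}

\begin{proof}
For the FPT algorithm, decide by brute force which of the two acyclic queries is equivalent to $Q_\phi$, and evaluate that one. The query $Q_\phi$ is true on $D$ exactly when $\phi$ is satisfiable, and $Q_\phi\sqsubseteq\Ano$ exactly when it is not. The reductions of Section~\ref{sec:prelim} give the rest.
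\end{proof}

\section{Conclusions}

Consider Boolean queries with at most $\ell$ closed LSIs, at most $r$ closed RSIs and no other ACs. Assuming FPT $\neq$ W[1], bounded treewidth modulo equivalence characterizes polynomial time for their recursively enumerable classes of bounded arity exactly when $\min(\ell,r)\leq1$. This holds for containment, certain answers and evaluation. So the restriction to one RSI, which \cite{AD20} uses to obtain membership in NP, is also the limit of this characterization.

We leave three questions open. a) The queries of Theorem~\ref{thm:size} have $n+1$ LSIs. Does a similar bound hold with a fixed number of LSIs? b) Does it hold against equivalent queries with ACs between variables, if these ACs count as edges? c) For unbounded arity we have characterized fixed-parameter tractability, but for polynomial time we have only a sufficient condition.

\appendix

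\section{Semantically acyclic regular path queries}
\label{app:crpq}

A Boolean \emph{conjunctive regular path query} (CRPQ) is a conjunction of atoms $U\xrightarrow{L}V$, where $L$ is a regular language. It is true on an edge-labelled directed graph if its variables can be mapped to nodes so that each atom is witnessed by a path with label in $L$. It is \emph{acyclic}, or of treewidth at most $1$, if its underlying undirected graph is a forest once loops are dropped and parallel edges are merged.

\begin{theorem}
\label{thm:crpq}
There are Boolean acyclic CRPQs $\Ayes'$ and $\Ano'$, a graph $D'$ on which only the first is true, and a polynomial-time map from 3CNF formulas $\phi$ to CRPQs $Q'_\phi$, such that $Q'_\phi\equiv\Ayes'$ if $\phi$ is satisfiable and $Q'_\phi\equiv\Ano'$ otherwise. The alphabet is fixed, and all languages are finite. Hence evaluating CRPQs that are promised to be equivalent to acyclic CRPQs is NP-complete, even on a fixed graph.
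\end{theorem}

\begin{proof}
We translate Section~\ref{sec:two}. The letters are $\mathsf n$, $\mathsf p$, and $c_\theta,d_{\theta,1},d_{\theta,2},d_{\theta,3}$ for each $\theta\in\CT$.

For $r\in\{\OR,\AND\}$, let $L_{r,i}$ be the set of words $c_\theta d_{\theta,i}$ such that $\theta$ has predicate $r$. Let $[r](U_1,U_2,U_3)$ denote the three atoms $M\xrightarrow{L_{r,i}}U_i$, where $M$ is fresh.

The gadget $\Star(U,V)$ has a fresh hub $N$ and fresh variables $M_\theta$ for $\theta\in\CT$. It has the atoms $M_\theta\xrightarrow{c_\theta}N$. It also has an atom labelled $d_{\theta,i}$ from $N$ to $U$ if the $i$th argument of $\theta$ is $F$, and from $N$ to $V$ if that argument is $T$. Taking $M=M_\theta$ shows that $\Star(U,V)$ implies $[r](\ldots)$ for every atom $r(\ldots)$ of $\CT$, with $U,V$ in place of $F,T$.

We obtain $\Ayes'$, $\Ano'$ and $Q'_\phi$ by the following replacements.
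\begin{itemize}
\item $X_i\leq0$ becomes $X_i\xrightarrow{\mathsf n}X_i$, and $Y_i\geq0$ becomes $Y_i\xrightarrow{\mathsf p}Y_i$.
\item $\mathrm{loops}(V)$ becomes $\Star(V,V)$ together with $V\xrightarrow{\mathsf n+\mathsf p}V$.
\item $\CT$ becomes $\Star(F,T)$ together with the translations of $\mathrm{loops}(F)$ and $\mathrm{loops}(T)$.
\item Every other subgoal $r(U_1,U_2,U_3)$ becomes $[r](U_1,U_2,U_3)$.
\end{itemize}
The underlying graphs of $\Ayes'$ and $\Ano'$ are trees. The query $\Ayes'$ is a subquery of $Q'_\phi$. Also $\Ano'\sqsubseteq Q'_\phi$: send $F$, $T$ and the variables of $\Phi$ to $S$, and every star to $\Star(S,S)$, which also witnesses the atoms of $\Phi$.

If $\phi$ is satisfiable, a match of $\Ayes'$ extends to a match of $Q'_\phi$. Send each variable of $\Phi$ to the image of $F$ or $T$, according to a satisfying assignment. Send its star to $\Star(F,F)$ or $\Star(T,T)$. The atoms of $\Phi$ are then witnessed in $\Star(F,T)$.

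If $\phi$ is unsatisfiable, take any match of $Q'_\phi$. Call $F$, $T$ or a variable of $\Phi$ true if its image has a $\mathsf p$-loop. Otherwise the image has an $\mathsf n$-loop. As in Theorem~\ref{thm:two}, we find one of two configurations:
\begin{itemize}
\item $[\OR](u,v,s)$, with $\mathsf n$-loops on $u,v$ and a $\mathsf p$-loop on $s$;
\item $[\AND](u,v,s)$, with $\mathsf p$-loops on $u,v$ and an $\mathsf n$-loop on $s$.
\end{itemize}
In both cases $\Star(s,s)$ holds. The assignments used in that theorem give a match of $\Ano'$.

Finally, let $D'$ consist of $\Star(f,t)$, $\Star(f,f)$ and $\Star(t,t)$ for two nodes $f,t$, with an $\mathsf n$-loop on $f$ and a $\mathsf p$-loop on $t$. The query $\Ayes'$ is true on $D'$. In this graph each $M_\theta$ has one outgoing edge, and each hub has one outgoing edge for each letter $d_{\theta,i}$. So $[r]$ holds exactly for the tuples of $\CT$, with $f,t$ in place of $F,T$. A match of $\Ano'$ would therefore force both $S=f$ and $S=t$, which is impossible. Membership of CRPQ evaluation in NP is standard.
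\end{proof}

\end{document}
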